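# Avoiding the Minimum Likelihood Trees is Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum likelihood (ML) ranks evolutionary trees by the probability they give to the data under optimal edge lengths. Chor and Tuller, and independently Roch, proved that finding a tree of the highest rank is NP-hard. It is also hard to approximate the optimal log likelihood within some constant ratio. These results leave room for an efficient algorithm that always makes some progress towards the optimum.

We show that no such algorithm exists unless P = NP: it is NP-hard to find a tree that is better than the *worst* tree. This holds in the symmetric substitution model with any fixed number of states, including the Neyman and Jukes–Cantor models. For every fixed ε > 0, it holds even under the promise that the best and worst log likelihoods differ by at least N^{1−ε}, where N is the number of symbols in the input. It is also NP-hard to distinguish such inputs from inputs on which all trees are exactly tied. The gap cannot be raised to εN: when unresolved trees are allowed, a gap of that size lets us beat the worst tree in polynomial time.

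The reduction is deterministic and starts from exact vertex cover. Its main tool is a theorem about data in which every d sequences look independent and uniform, for a suitable constant d. No tree explains such data better than independent noise.

**Key words:** Maximum likelihood, tree reconstruction, star tree, hardness of approximation, bounded independence.

## 1 Background

The ML method of Felsenstein [6] scores a tree by fitting its edge lengths to the given sequences, and then selects a tree of highest score. Chor and Tuller [3] and Roch [14] proved that this is NP-hard. Roch, and Chor and Tuller in a second paper [2], also showed that the negative log likelihood is hard to approximate within some constant ratio larger than 1. On the positive side, Foroughmand-Araabi and Goliaei [7] recently obtained the ratio 2 ln 4 + ε for symmetric models.

The hardness proofs in [3, 14] rest on the link found by Tuffley and Steel [15]: when most sites are constant, likelihood behaves like maximum parsimony (MP). They show that the top of the ranking is hard to reach. We ask whether one can at least leave the bottom.

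The unresolved star is always at the bottom, because any tree can imitate it by giving its internal edges length zero. For MP it is easy to beat the star whenever this is possible. A site at which at most one state is repeated has the same score on all trees. At any other site, take two leaves that share a state other than a chosen most frequent one. Pairing them lowers the score of that site and raises no other.

We prove that ML behaves differently. Fix the symmetric model on $q\ge2$ states and $0<\varepsilon<1$. From a graph and an integer $c$ we construct sequences, with $N$ symbols in total, that have two properties:

- A tree with an edge that displays a vertex cover of size at most $c$ beats the star by at least $N^{1-\varepsilon}$ in log likelihood.
- Every other tree has exactly the same score as the star.

So it is NP-hard to find any tree that is not a worst one (Theorem 5.8). This implies the main theorem of [3], and extends it from the best trees to all trees except the worst. It also gives a formal instance of the intuition, discussed in [3], that ML is harder than MP.

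In terms of approximation, the result rules out every positive *differential ratio* [5], even one that tends to zero with the input size. This ratio is the fraction of the way from the worst score to the best that an algorithm covers. Our result does not improve the constant in the ordinary ratio studied in [2, 14].

Several ingredients come from earlier work. Vertex cover and an all zero string appear in the reductions of Day, Johnson and Sankoff [4] and of [3]. The closest construction is that of [7], which encodes Clique in a small polynomial perturbation of the uniform distribution and samples sites from it. That randomized reduction concerns edge lengths on a *given* tree, and excludes a fully polynomial approximation scheme unless RP = NP. We also perturb a product distribution by a polynomial, and also combine a global estimate with a local expansion. However, we must obtain exact ties among topologies, and we do so without sampling. For this we adapt to trees an idea of Gopalan *et al.* [8] and of Gopalan and Yehudayoff [9]: under bounded independence, the low degree terms of a product control its high degree terms.

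## 2 Proof's Overview

Let $G$ be a graph on $[n]=\{1,\dots,n\}$, and let $c$ be an integer. We construct one string for each node of $G$, and an all zero string numbered $0$. Trees are rooted at leaf $0$, and $A_e\subseteq[n]$ denotes the set of leaves below the edge $e$.

**Definition 2.1** *A tree edge $e$ is a* cover edge *if $[n]\setminus A_e$ is a vertex cover of $G$ of size at most $c$.*

We start with the distribution generated by a star whose edge to leaf $0$ has length zero and whose other edges are very long. We multiply it by $1+\eta g$, where $\eta$ is tiny and $g$ is a cubic polynomial that encodes $G$ and $c$. The polynomial is chosen so that inserting a short edge into the star raises the likelihood exactly when it is a cover edge. Near the star, the curvature of the logarithm prevents any combination of other changes from helping.

This distribution has exponentially many site patterns, so it cannot be used as an input. We replace it by one of polynomial support that has the same marginals on every $d$ strings, for a constant $d$. The difficulty is that a tree far from the star might exploit the resulting dependencies among larger sets of strings.

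Section 4 rules this out. We cut a tree into parts of bounded total correlation. Inside each part, a recursive decomposition shows that the likelihood is close to a polynomial of bounded degree, except on a rare event. The data therefore penalize the part much as truly random data would, and the penalty exceeds the cost of the cuts. Section 5 gives the reduction and the analysis near the star.

## 3 Model, Definitions and Notations

The states are $\Sigma=\mathbb Z_q$, for a fixed $q\ge2$. Logarithms are natural, and implied constants may depend on $q$. We write
$$\kappa(a,b)=q\cdot\mathbf 1[a=b]-1 .$$

**Definition 3.1** *(Symmetric model) A* weighted tree *has a parameter $\theta_e\in[0,1]$ on each edge. Each edge is* open *with probability $\theta_e$, independently. Each* cluster, *meaning a component of the open edges, receives an independent uniform state. The state of node $v$ is denoted $\sigma_v$.*

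This is the usual symmetric model, with substitution probabilities $p_e=(1-1/q)(1-\theta_e)$. It is Neyman's model for $q=2$ and the Jukes–Cantor model for $q=4$. An edge of length zero has $\theta_e=1$.

The states form a Markov field on the tree, and their differences across distinct edges are independent. Their law does not change when a constant is added to all states. Let $\rho_{uv}$ be the product of the $\theta_e$ on the path from $u$ to $v$. Then
$$\mathbb E\,\kappa(\sigma_u,\sigma_v)=(q-1)\rho_{uv},\qquad \rho_{uv}\rho_{vw}\le\rho_{uw}. \tag{1}$$
To *cut* an edge is to set $\theta_e=0$. This makes its transition probabilities equal to $1/q$, so it lowers the probability of any event by a factor of at most $q$.

**Definition 3.2** *(Likelihood) The input consists of strings in $\Sigma^k$, with $N$ symbols in total. A* phylogenetic tree *$T$ has one leaf for each string and no node of degree two. It is* binary *if all its internal nodes have degree three. Let $\ell(T,\theta)$ be the log probability that $k$ independent sites produce the strings at the leaves, and let $\ell(T)=\max_\theta\ell(T,\theta)$. The largest and smallest values of $\ell(T)$ are denoted $\ell_{\max}$ and $\ell_{\min}$.*

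The star $T_\star$ satisfies $\ell(T_\star)=\ell_{\min}$. Cutting all edges shows that $\ell_{\max}-\ell_{\min}\le N\ln q$.

**Definition 3.3** *A* marked tree *is any weighted tree with a set $X$ of marked nodes. Let $P$ be the law of $\sigma_X$. Its density with respect to the uniform distribution $U$ on $\Sigma^X$ is*
$$R(y)=q^{|X|}P(y)=\mathbb E\prod_{i\in X}\bigl(1+\kappa(y_i,\sigma_i)\bigr).$$
*For a node set $Y$, let $Q(Y)$ be the sum of $\rho_{ij}^2$ over ordered pairs of distinct nodes of $X\cap Y$. Put $Q=Q(X)$.*

By (1), the sum $s=\sum_{i\in X\cap Y}\rho_{vi}^2$ satisfies $s^2\le Q(Y)+s$ for every node $v$. Hence
$$\sum_{i\in X\cap Y}\rho_{vi}^2\le1+\sqrt{Q(Y)}. \tag{2}$$

A function on $\Sigma^X$ has *degree at most $j$* if it is a sum of functions of at most $j$ coordinates each. A distribution is *$d$-wise uniform* if every set of at most $d$ coordinates is jointly uniform. It then agrees with $U$ on the expectations of functions of degree at most $d$. The norms $\|\cdot\|_p$ refer to $U$.

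We use two standard inequalities.

- *Hypercontractivity* [13, ch. 10]: if $p\ge2$ and $f$ has degree at most $j$, then $\|f\|_p\le H\|f\|_2$, where $H$ depends only on $p,j,q$.
- *Harris' inequality* [10]: when edges are open independently, conditioning on a decreasing event cannot raise the probability of an increasing event.

## 4 Properties of the Likelihood Function

We first establish decomposition properties of marked trees. We then use them to bound the likelihood of $d$-wise uniform data.

### 4.1 General Properties of Marked Trees

**Definition 4.1** *A* piece *is a connected node set $K$ whose set $\partial K$ of outside neighbors has at most two elements. It has* width at most $\delta$ *if $Q(K)\le\delta^4$ and $\sum_{i\in X\cap K}\rho_{bi}^2\le\delta^2$ for each $b\in\partial K$. For $I\subseteq X\cap K$ and an assignment $\tau$ to $\partial K$ of positive probability, put*
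$$R^K_I(\tau,y)=\mathbb E\Bigl[\prod_{i\in I}\kappa(y_i,\sigma_i)\Bigm|\sigma_{\partial K}=\tau\Bigr],\qquad R^K_j=\sum_{|I|=j}R^K_I,\qquad R^K=\sum_{j\ge0}R^K_j .$$

The function $R^K$ is the conditional density of $\sigma_{X\cap K}$, so it is nonnegative. The term $R^K_I$ depends only on the coordinates in $I$, and has mean zero in each of them under $U$. Thus the terms are mutually orthogonal, and $R_I^K$ is orthogonal to all functions of degree less than $|I|$. We omit $K$ when it is the whole tree.

**Lemma 4.2** *If $K$ has width at most $\delta$, then for every $j\ge1$,*
$$\sum_{|I|=j}\max_{\tau,y}|R^K_I(\tau,y)|^2\le(6q^2\delta)^{2j}.$$

**Proof.** Let $E_I$ be the increasing event that every node of $I$ shares its cluster with another node of $I\cup\partial K$. Given a set of open edges outside $E_I$, some factor in the definition of $R_I^K$ has mean zero and is independent of the other factors and of $\sigma_{\partial K}$. So $|R_I^K|\le q^j\Pr(E_I\mid\tau)$.

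Next, $\Pr(E_I\mid\tau)\le q\Pr(E_I)$. If $|\partial K|\le1$, the boundary state is independent of the open edges. If $\tau$ consists of two equal states, its probability is at least $q^{-2}$, and is at most $q^{-1}$ given any set of open edges. If it consists of two different states, it conditions the edges on the boundary nodes being disconnected, and Harris' inequality applies.

An outcome in $E_I$ partitions $I\cup\partial K$ into *blocks* according to clusters. If the two boundary nodes share a cluster, we move the second into a block of its own. Each block then has at most one boundary node, and a block with none has at least two nodes. The subtrees spanned by the blocks are open and edge-disjoint. So a partition has probability at most $\prod_Y\pi(Y)$, where $\pi(Y)$ is the product of the $\theta_e$ over the subtree spanned by the block $Y$.

The subtree spanned by $I\cup\partial K$ consists of at most $2j+1$ paths between consecutive branching nodes or nodes of $I\cup\partial K$. The partition is determined by which of these paths are entirely open. By Cauchy–Schwarz,
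$$\Pr(E_I)^2\le2^{2j+1}\sum_{\text{partitions}}\ \prod_Y\pi(Y)^2 .$$

A depth first cyclic tour of a block crosses each edge of its subtree twice. Hence $\pi(Y)^2$ is the product of $\rho$ over consecutive nodes of the tour. Let $M$ be the matrix $(\rho_{ii'})$ on $X\cap K$, with zeros on the diagonal. Its Frobenius norm is at most $\delta^2$. The sum of $\pi(Y)^2$ over blocks of $l\ge2$ nodes of $X\cap K$ is therefore at most $\operatorname{tr}M^l\le\delta^{2l}$. The sum over blocks made of a given $b\in\partial K$ and $l\ge1$ such nodes is at most $a^{\mathsf T}M^{l-1}a\le\delta^{2l}$, where $a_i=\rho_{bi}$. The block $\{b\}$ contributes $1$.

The block sizes, with boundary blocks listed first, form one of at most $2^{j+1}$ compositions of $j+|\partial K|$. So the sum in the lemma is at most $q^{2j+2}2^{3j+2}\delta^{2j}\le(6q^2\delta)^{2j}$. ■

Call a marked tree *regular* if all its degrees are at most three and $0<\theta_e<1$ on every edge. Put $D=300$.

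**Lemma 4.3** *In a regular tree, let $K$ be a piece of width at most $\delta$ that contains a marked node. There is a nonempty $W\subseteq K$ with $|W|\le D$ such that $K\setminus W$ has at most $D$ components, each a piece of width at most $\delta/2$.*

**Proof.** Give each marked $j\in K$ the mass $\sum_{i\in X\cap K,\,i\ne j}\rho_{ij}^2$. The total mass is at most $\delta^4$. Root $K$. Repeatedly select a lowest node whose remaining subtree has mass above $\delta^4/16$, and set that subtree aside. At most 15 nodes are selected, and deleting them leaves components of mass at most $\delta^4/16$.

The *closure* of a node set adds the branching nodes of the subtree it spans, which at most doubles its size. Let $W'$ be the closure of the set consisting of the selected nodes, $\partial K$, and one arbitrary node of $K$. For each $v\in W'$ choose $i(v)\in X\cap K$ maximizing $\rho_{v,i(v)}$. Add these nodes to $W'$ and take the closure again, obtaining $W''$. Then $|W''|\le144$. Let $W=W''\cap K$.

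There are at most $2|W|+1\le D$ components of $K\setminus W$. The outside neighbors of a component $K'$ lie in $W''$. There are at most two, since three would force a branching node of $W''$ to lie in $K'$. Also $Q(K')\le\delta^4/16$.

Let $b\in\partial K'$. Like every node of $W''$, it lies on the path from some $v\in W'$ to $i=i(v)$. For $j\in X\cap K'$ we have $\rho_{vb}\rho_{bj}\le\rho_{vj}\le\rho_{vi}=\rho_{vb}\rho_{bi}$. Hence $\rho_{bj}\le\rho_{bi}$, and so $\rho_{bj}^2\le\rho_{ij}$. It follows that
$$\Bigl(\sum_{j\in X\cap K'}\rho_{bj}^2\Bigr)^2\le Q(K')+\sum_{j\in X\cap K'}\rho_{ij}^2 .$$
Since $i\notin K'$, the right side is at most the mass of $K'$, which is at most $\delta^4/16$. ■

Apply Lemma 4.3 recursively, starting with the whole tree at level $0$ and dropping pieces that have no marked node. The recursion ends because the pieces shrink. Level $r$ has at most $D^r$ pieces, each of width at most
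$$\delta_r=2^{-r}Q^{1/4}.$$
The set $X_r$ of marked nodes outside these pieces has size at most $2D^r$. By the Markov property,
$$R(y)=\mathbb E\Bigl[\prod_{i\in X_r}\bigl(1+\kappa(y_i,\sigma_i)\bigr)\prod_{K\text{ at level }r}R^K(\sigma_{\partial K},y)\Bigr]. \tag{3}$$

**Lemma 4.4** *For regular trees with $Q\le B$, the norm $\|R\|_2$ is bounded in terms of $q$ and $B$.*

**Proof.** Choose $r$, depending only on $q$ and $B$, with $6q^2\delta_r\le1/2$. Lemma 4.2 gives $\|R^K(\tau,\cdot)\|_2\le2$ at level $r$. Distinct pieces involve disjoint coordinates, so (3) and the triangle inequality give $\|R\|_2\le q^{2D^r}2^{D^r}$. ■

**Lemma 4.5** *For $h\ge1$, a regular tree can be partitioned into connected parts $Y$ with $Q(Y)\le18h$, all but at most one of which have $Q(Y)\ge h$.*

**Proof.** Root the tree at a leaf. As long as possible, remove a lowest rooted subtree $Y$ with $Q(Y)\ge h$. Its top node $v$ has at most two child subtrees, and their $Q$-values are below $h$. By (2), the sums $s_1,s_2$ of $\rho_{vi}^2$ over their marked nodes are at most $2\sqrt h$. So $Q(Y)\le2h+2(s_1s_2+s_1+s_2)\le18h$. Whatever remains at the end is the last part. ■

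### 4.2 Properties under Bounded Independence

For a positive function $\varphi$, Jensen's inequality gives $\mathbb E_U\ln(R\varphi)\le\ln\mathbb E_P\varphi$. The next lemma shows that this nearly survives when $U$ is replaced by a $d$-wise uniform distribution. It is essential that the error is proportional to $Q$, which may be very small.

**Lemma 4.6** *For all $B\ge1$ and $\varepsilon>0$ there is $d=d(q,B,\varepsilon)$ with the following property. Consider a regular tree with $Q\le B$, and a function $\varphi\ge1/B$ of degree at most $B$ with $\|\varphi\|_4\le B$. Then every $d$-wise uniform $\nu$ satisfies*
$$\mathbb E_\nu\ln(R\varphi)\le\ln\mathbb E_P\varphi+\varepsilon Q .$$

**Proof.** If $Q=0$, then $|X|\le1$ and Jensen's inequality suffices. Assume $Q>0$. Fix an integer $m\ge\max(16,B)$ with $2^m\ge2D^2(2q+2)^D$, and put $J=2m+D$. Let $r_0$ be large in terms of $q,B,\varepsilon$, and let $d=2mJ+4(J+2)D^{r_0}$. Implied constants in this proof depend only on $q$ and $B$.

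*Low degree terms are usually small.* For a piece $K$ at level $r\ge r_0$, put $a_j^K=\max_\tau|R_j^K(\tau,y)|$. Call $K$ *quiet* at $y$ if $a_j^K\le\delta_r^{j/2}$ for $1\le j\le J$. For such $j$, Lemma 4.2 and hypercontractivity give $\mathbb E_\nu R_j^K(\tau,y)^{2m}=O(\delta_r^{2mj})$. By Markov's inequality and a union bound over $j$ and $\tau$,
$$\nu(K\text{ is not quiet})=O(\delta_r^m). \tag{4}$$

*They control the high degree terms.* We claim that if $K$ and all its descendants are quiet at $y$, then
$$\sum_{j>J}a_j^K\le\delta_r^m,\qquad\text{and consequently}\qquad\sum_{j\ge0}a_j^K\le2. \tag{5}$$
We use induction from the deepest level. By the Markov property, $\sum_ja_j^K\lambda^j$ is dominated, coefficient by coefficient, by
$$(1+q\lambda)^D\prod_{K'\text{ child of }K}\ \sum_ja_j^{K'}\lambda^j .$$
Expand this product, keep the terms of degree above $J$, and set $\lambda=1$. The terms in which some child contributes an index above $J$ sum to at most $(1+q)^DD\,2^D\delta_{r+1}^m\le\delta_r^m/2$. In every other term, the indices of the children are at most $J$ and add up to at least $2m+1$. These terms sum to at most $(1+q)^D(J+1)^D\delta_r^{m+1/2}$, which is at most $\delta_r^m/2$ when $r_0$ is large. This proves (5).

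*The exceptional event costs little.* Let $\mathcal B$ be the event that some piece at a level $r\ge r_0$ is not quiet. If $r$ is the deepest such level, then (3) and (5) at level $r+1$ give $\ln R\le3D^{r+1}\ln q$. Writing $\ln^+=\max(\ln,0)$, we obtain from (4)
$$\mathbb E_\nu\bigl[(1+\ln^+R)\mathbf 1_{\mathcal B}\bigr]=O\Bigl(\sum_{r\ge r_0}D^{2r}\delta_r^m\Bigr)=O(2^{-r_0}Q^4). \tag{6}$$

*Truncation.* In (3) at level $r_0$, replace each $R^K$ by $\sum_{j\le J}R_j^K$, and call the result $\widetilde R$. This is the sum of the $R_I$ over the sets $I$ with at most $J$ nodes in each piece of that level. So $\widetilde R$ has degree at most $(J+2)D^{r_0}$, and $\|\widetilde R\|_2\le\|R\|_2=O(1)$ by Lemma 4.4.

Put $\psi=\varphi/\mathbb E_P\varphi$, so that $\|\psi\|_4\le B^2$. The omitted terms $R_I$ have $|I|>J\ge B$ and are orthogonal to $\psi$. Hence
$$\mathbb E_\nu\widetilde R\psi=\mathbb E_U\widetilde R\psi=\mathbb E_UR\psi=1 .$$

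Outside $\mathcal B$, each truncated factor is at least $1/2$ and differs from $R^K$ by at most $\delta_{r_0}^m$. The other factors in (3) are nonnegative, so there $R\le\exp(2D^{r_0}\delta_{r_0}^m)\widetilde R$. Using $\ln x\le x-1$, we get for every $y$
$$\ln(R\psi)\le O(2^{-r_0}Q^4)+(\widetilde R\psi-1)+\mathbf 1_{\mathcal B}\bigl(1+\ln^+R+(|\widetilde R|+1)\psi\bigr).$$
By Hölder's inequality and the choice of $d$,
$$\mathbb E_\nu\bigl[\mathbf 1_{\mathcal B}(|\widetilde R|+1)\psi\bigr]\le(\|\widetilde R\|_2+1)\,\|\psi\|_4\,\nu(\mathcal B)^{1/4}.$$
Together with (6), this gives $\mathbb E_\nu\ln(R\psi)\le O(2^{-r_0/4}Q)$, which is at most $\varepsilon Q$ for large $r_0$. ■

**Theorem 4.7** *There are an integer $d_0$ and a number $\gamma>0$, depending only on $q$, such that every marked tree and every $d_0$-wise uniform $\nu$ satisfy*
$$\mathbb E_\nu\ln R\le-\gamma\min(1,Q).$$

**Proof.** Nodes of high degree can be resolved by edges with $\theta_e=1$, and the inequality is preserved under limits of the parameters. So we may assume that the tree is regular.

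We first show, with a constant $\gamma\le1$ that does not depend on $B$, that for each $B\ge1$ a sufficiently large $d$ gives
$$\mathbb E_\nu\ln R\le-\gamma\max\bigl\{\min(1,Q),\ \sqrt Q/6-1\bigr\}\qquad\text{whenever }Q\le B. \tag{7}$$

Apply Lemma 4.5 with $h=1$, obtaining parts $Y_1,\dots,Y_l$ with $l\le B+1$. Put $Q_j=Q(Y_j)$ and $Q'=\sum_jQ_j$. Then $Q'\ge\min(1,Q)$ and $Q'\ge l-1$. All paths between two given parts pass through a common node. By (2), each ordered pair of parts therefore contributes at most $(1+\sqrt{18})^2<36$ to $Q$. So $Q\le36l^2$, and $Q'$ is at least the maximum in (7).

For a small constant $\alpha>0$, define
$$Z_j=\sum_{i\ne i'\in X\cap Y_j}\rho_{ii'}\,\kappa(y_i,y_{i'}),\qquad\varphi_j=1-\alpha Z_j+\alpha^2Z_j^2\ge3/4,$$
where the sum is over ordered pairs. We have
$$\mathbb E_UZ_j=0,\qquad\mathbb E_UZ_j^2=2(q-1)Q_j,\qquad\mathbb E_PZ_j=(q-1)Q_j .$$
Cauchy–Schwarz, Lemma 4.4 for the tree $Y_j$, and hypercontractivity give $\mathbb E_PZ_j^2=O(Q_j)$. The constant depends only on $q$, because $Q_j\le18$.

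For all real $x$ we have $-\ln(1-x+x^2)\le x+x^2$. For $x\ge-1$ this follows from $e^{-x}\le1-x+x^2$, and for $x<-1$ the left side is negative and the right side is positive. Hence, for $d\ge4$,
$$\ln\mathbb E_P\varphi_j-\mathbb E_\nu\ln\varphi_j\le-\alpha(q-1)Q_j+O(\alpha^2Q_j)\le-\alpha Q_j/2,$$
once $\alpha\le1$ is fixed small enough in terms of $q$.

Under $P$, the variable $Z_j$ depends only on the state differences across edges inside $Y_j$. So the $Z_j$ are independent, and $\varphi=\prod_j\varphi_j$ satisfies $\mathbb E_P\varphi=\prod_j\mathbb E_P\varphi_j$. The degree of $\varphi$, its norm $\|\varphi\|_4$, and $\max(1/\varphi)$ are bounded in terms of $q$ and $B$. Apply Lemma 4.6, with a suitably larger bound in place of $B$ and with $\varepsilon=\alpha/(4B)$. It gives
$$\mathbb E_\nu\ln R\le-\frac{\alpha Q'}2+\frac{\alpha Q}{4B}\le-\frac{\alpha Q'}4 .$$
This proves (7) with $\gamma=\alpha/4$.

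Now choose $h\ge1$ with $\gamma(\sqrt h/6-1)\ge1+\ln q$, and let $d_0$ suffice for (7) with $B=18h$. Only the case $Q>18h$ remains. Lemma 4.5 then gives $s\ge1$ parts with $Q$-value in $[h,18h]$, and at most one part with a smaller value. Cutting the at most $s$ edges between the parts lowers $\ln R$ by at most $s\ln q$. After the cuts, $R$ is the product of the densities of the parts. Applying (7) to each part yields
$$\mathbb E_\nu\ln R\le s\ln q-s(1+\ln q)\le-1.\qquad ■$$

## 5 NP-Hardness of Avoiding Minimum Likelihood

We now define the problem to be proved hard, and the problem we reduce from. Fix $0<\varepsilon<1$.

**Problem 5.1** *Likelihood spread.*
**Input:** *Strings of equal length over $\Sigma$, with $N$ symbols in total.*
**Task:** *Accept if $\ell_{\max}-\ell_{\min}\ge N^{1-\varepsilon}$, and reject if $\ell_{\max}=\ell_{\min}$.*

**Problem 5.2** *Vertex cover (NP-complete [11]).*
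**Input:** *A graph $G=([n],E)$ and an integer $c\ge0$.*
**Question:** *Does $G$ have a vertex cover of size at most $c$?*

We may assume that $E\ne\emptyset$. By adding isolated nodes, we may also assume that $c\le n-2$ and that $n$ is a power of two larger than any prescribed constant. All estimates below are for such large $n$.

### 5.1 Reduction and Proof Outline

Put
$$\theta_0=n^{-13},\qquad\eta=n^{-100},\qquad d=\max(d_0,101).$$
For a weighted phylogenetic tree $T$ with leaves $0,\dots,n$, let $P_T$ be the law of $(\sigma_1,\dots,\sigma_n)$ given $\sigma_0=0$. Write $\mathbb E_T$ for the corresponding expectation, and $R_T=q^nP_T$. The *reference star* has parameter $1$ on the edge at leaf $0$ and $\theta_0$ on its other edges. We use the subscript $\star$ for it, so
$$R_\star(y)=\prod_{i=1}^n\bigl(1+\theta_0\kappa(y_i,0)\bigr).$$

**The polynomial.** Let $e(A)$ be the number of edges of $G$ inside $A\subseteq[n]$, and define
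$$F(A)=\binom{|A|}2\bigl(2|A|-2(n-c)+1\bigr)-n^3e(A).$$
The first term has absolute value less than $n^3$. So for $|A|\ge2$, we have $F(A)\ge1$ if $[n]\setminus A$ is a vertex cover of size at most $c$, and $F(A)\le-1$ otherwise. Define
$$z_i=\frac{q-1-\kappa(y_i,0)/\theta_0}{q},$$
$$g=6\sum_{i<j<l}z_iz_jz_l+\bigl(5-2(n-c)\bigr)\sum_{i<j}z_iz_j-n^3\sum_{\{i,j\}\in E}z_iz_j .$$
Substituting the indicator vector of $A$ for $z$ turns $g$ into $F(A)$. The values of $q^3g$ are integers. Since $|z_i|\le2n^{13}$, we have $|g|\le n^{43}$ and $\eta|g|\le n^{-57}$.

If the edge at leaf $i$ has parameter $\theta_0$, then
$$\mathbb E[z_i\mid\text{the parent of }i\text{ has state }a]=\frac{q-1-\kappa(a,0)}q=\mathbf 1[a\ne0]. \tag{8}$$
In particular, under $P_\star$ the $z_i$ are independent and have mean zero. Every monomial of $g$ has at least two factors. So
$$\mu^\circ=(1+\eta g)P_\star$$
is a probability distribution with the same one-coordinate marginals as $P_\star$.

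**The strings.** The values of a random polynomial of degree at most $d+2$, at $n$ distinct points of a finite field, are $(d+3)$-wise uniform. We use this standard construction twice, with independent seeds.

First, generate a $(d+3)$-wise uniform $x\in\Sigma^n$, and call its law $\nu$. To do so, take for each prime factor $p$ of $q$, counted with multiplicity, an independent polynomial over a field of characteristic $p$ and size between $n$ and $pn$. Keep one $\mathbb F_p$-coordinate of each value, and identify the resulting tuples with $\Sigma$. Second, generate a $(d+3)$-wise uniform vector $b$ over the field of size $n^{13}$.

Let $y_i=0$ if $b_i=0$, and $y_i=x_i$ otherwise. Any $d+3$ coordinates of $y$ are distributed as under $P_\star$. For each pair of seeds, write the column $(0,y_1,\dots,y_n)$ exactly
$$n^{\lceil203/\varepsilon\rceil}\cdot q^3n^{100}\bigl(1+\eta g(y)\bigr)$$
times. This number is a positive integer. The $n+1$ rows are the input strings. They are computed in deterministic polynomial time, and their length is $k\ge n^{203/\varepsilon}$.

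Let $\mu$ be the distribution of $y$ in a uniformly chosen column. It is the law of $y$ under random seeds, multiplied by $1+\eta g$. It has two properties.

- **(M1)** The distributions $\mu$ and $\mu^\circ$ give the same expectation to every function of degree at most $d$. This holds because $g$ has degree at most three.
- **(M2)** Pointwise, $\mu\ge(1-2n^{-12})\nu$. Indeed, with probability at least $1-n^{-12}$, and independently of $x$, no $b_i$ is zero.

Let $\ell_0$ be the log likelihood of the reference star. For any weighted tree, put $u=R_T/R_\star-1$. Then
$$\ell(T,\theta)-\ell_0=k\,\mathbb E_\mu\ln(1+u). \tag{9}$$
We will show that a weighted tree making (9) nonnegative is close to the reference star, and then determine the sign of (9) there.

### 5.2 From Arbitrary Trees to the Star

Call a weighted tree *weak* if $\rho_{ij}\le n^{-5}$ for all distinct leaves $i,j\in\{0,\dots,n\}$.

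**Lemma 5.3** *If $(T,\theta)$ is not weak, then $\ell(T,\theta)<\ell_0$.*

**Proof.** Mark all the leaves, so that $Q\ge n^{-10}$. If $x\sim\nu$ and $a\in\Sigma$ is independent and uniform, then $(a,x_1+a,\dots,x_n+a)$ is $d$-wise uniform. The density $R$ at this vector equals $R_T(x)$. Theorem 4.7 gives $\mathbb E_\nu\ln R_T\le-\gamma n^{-10}$. Since $R_T\le q^n$, property (M2) implies
$$\mathbb E_\mu\ln R_T\le-(1-2n^{-12})\gamma n^{-10}+2n^{-11}\ln q<0 .$$
By (M1), $\mathbb E_\mu\ln R_\star=\mathbb E_\star\ln R_\star$. This is a relative entropy, so it is nonnegative. ■

**Lemma 5.4** *Every weak tree satisfies*
$$|u|\le1/2,\qquad|\mathbb E_\mu u-\eta\,\mathbb E_Tg|\le n^{-d},\qquad|\mathbb E_\mu u^2-\mathbb E_{\mu^\circ}u^2|\le n^{-d}.$$

**Proof.** The nodes other than leaf $0$ form a piece $K$ of width at most $n^{-2}$, and $R_T=R^K(0,\cdot)$. Lemma 4.2 and Cauchy–Schwarz give
$$|R_j^K|\le n^{j/2}(6q^2n^{-2})^j\le n^{-j}.$$
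Expand each factor of $1/R_\star$ as a geometric series. The part of order $j$ in $\theta_0$ has degree at most $j$ and absolute value at most $(nq\theta_0)^j\le n^{-j}$.

Multiplying the two expansions gives $u=\sum_{j\ge1}v_j$, where $v_j$ has degree at most $j$ and $|v_j|\le(j+1)n^{-j}$. So $|u|\le1/2$, and each of $u$ and $u^2$ is uniformly within $O(n^{-d-1})$ of a function of degree at most $d$. Now apply (M1), and note that
$$\mathbb E_{\mu^\circ}u=\sum_y(1+\eta g)(P_T-P_\star)=\eta\,\mathbb E_Tg.\qquad ■$$

Call the edges at leaves $1,\dots,n$ *pendant*. All other edges, including the one at leaf $0$, are *inner*, and they have $|A_e|\ge2$. For a fixed topology, use the coordinates
$$t_e=1-\theta_e\quad(e\text{ inner}),\qquad t_e=\theta_e/\theta_0-1\quad(e\text{ pendant}).$$
The point $t=0$ imitates the reference star. Let $\Omega$ be the box in which inner coordinates range over $[0,1]$ and pendant coordinates over $[-1,1]$. All trees in $\Omega$ are weak.

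The reference star has $\rho^\star_{0i}=\theta_0$ and $\rho^\star_{ij}=\theta_0^2$ for distinct $i,j\in[n]$. We measure the distance from it by
$$\xi=\max_{0\le i<j\le n}\bigl|\rho_{ij}/\rho^\star_{ij}-1\bigr| .$$

**Lemma 5.5** *Every weighted tree satisfies $\mathbb E_{\mu^\circ}u^2\ge n^{-52}\xi^2/2$. If $\xi\le1/10$, then $|t_e|\le6\xi$ for all edges $e$.*

**Proof.** Take a pair of leaves attaining $\xi$. By (1), the probabilities that their states agree under $P_T$ and under $P_\star$ differ by at least $\theta_0^2\xi/2$. So $\mathbb E_\star|u|=\sum_y|P_T-P_\star|\ge\theta_0^2\xi$. The first claim follows from Cauchy–Schwarz and $\mu^\circ\ge P_\star/2$.

For an internal node $v$, choose leaves $i,j$ below two different children of $v$. Then
$$\rho_{0v}\ge\rho_{0v}^2=\frac{\rho_{0i}\rho_{0j}}{\rho_{ij}}\ge\frac{(1-\xi)^2}{1+\xi}\ge1-3\xi .$$
Hence the inner edge above $v$ has $t_e\le3\xi$. A pendant edge from $v$ to a leaf $i'$ has $\theta_e=\rho_{0i'}/\rho_{0v}$. So $1-\xi\le\theta_e/\theta_0\le(1+\xi)/(1-3\xi)\le1+6\xi$. ■

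The function $u$ is affine in each coordinate $t_e$ and vanishes at $t=0$. Let $u_e$ be its value at the point of $\Omega$ where $t_e=1$ and all other coordinates are zero. Along this coordinate axis, $u=t_eu_e$.

**Lemma 5.6** *For a pendant edge, $\mathbb E_\mu u_e=0$. For a cover edge, $\mathbb E_\mu u_e\ge\eta/3$. For every other inner edge, $\mathbb E_\mu u_e\le-\eta/3$.*

**Proof.** If $e$ is pendant, then $u_e$ depends on a single coordinate, so $\mathbb E_\mu u_e=\mathbb E_\star u_e=0$. A pendant edge is not a cover edge, because $c\le n-2$.

If $e$ is inner, then at the point in question $e$ is cut and all other inner edges are open. The parents of the leaves in $A_e$ share one uniform state, and the parents of the other leaves have state $0$. Given these states, the leaves are independent. So (8) yields $\mathbb E_Tg=(1-1/q)F(A_e)$. The claim follows from Lemma 5.4, since $n^{-d}\le\eta/6$. ■

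### 5.3 Validity of the Reduction

The next theorem identifies exactly which trees beat the star.

**Theorem 5.7** *Let $T$ be a phylogenetic tree on the constructed strings. If $T$ has a cover edge, then $\ell(T)\ge\ell_0+N^{1-\varepsilon}$. Otherwise $\ell(T)=\ell_0$, and this value is attained only at $t=0$.*

**Proof.** We use the bounds $u-u^2\le\ln(1+u)\le u-u^2/4$, valid for $|u|\le1/2$.

Suppose $e$ is a cover edge. Set $t_e=\eta/6$ and all other coordinates to zero. By (9) and Lemmas 5.4 and 5.6,
$$\ell(T)-\ell_0\ge k\Bigl(\frac{\eta^2}{18}-\frac{\eta^2}{36}\Bigr)\ge kn^{-201}\ge n^2k^{1-\varepsilon}\ge N^{1-\varepsilon}.$$

Now suppose $T$ has no cover edge, and consider any parameters with $\ell(T,\theta)\ge\ell_0$. We must show that $t=0$. By Lemma 5.3 the tree is weak. Define
$$\Psi(t)=\mathbb E_\mu u-\tfrac14\bigl(\mathbb E_\mu u^2-\mathbb E_{\mu^\circ}u^2\bigr).$$
Lemma 5.4 shows that $|\Psi|\le2n^{-57}$ on all weak trees, and in particular on $\Omega$. By (9) and Lemma 5.5,
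$$0\le\mathbb E_\mu\ln(1+u)\le\Psi(t)-\tfrac14\mathbb E_{\mu^\circ}u^2\le\Psi(t)-\tfrac18n^{-52}\xi^2. \tag{10}$$
It follows that $\xi^2\le16n^{-5}$. The tree has fewer than $2n$ edges, so Lemma 5.5 gives $t\in\Omega$ and $\sum_e|t_e|\le12n\xi$.

The function $\Psi$ is a polynomial of degree at most two in each coordinate. On an interval of length at least one, every quadratic $f$ satisfies $\max|f'|\le8\max|f|$, as interpolation at the endpoints and midpoint shows. Applying this twice bounds all second partial derivatives of $\Psi$ on $\Omega$ by $128n^{-57}$. Also $\Psi(0)=0$, and its derivative in $t_e$ at $0$ is $\mathbb E_\mu u_e$. By Taylor's theorem,
$$\Psi(t)\le\sum_et_e\,\mathbb E_\mu u_e+64n^{-57}(12n\xi)^2 .$$
The sum is nonpositive by Lemma 5.6, because inner coordinates are nonnegative. Substituting in (10) gives
$$0\le\bigl(9216\,n^{-55}-\tfrac18n^{-52}\bigr)\xi^2 .$$
Hence $\xi=0$, and therefore $t=0$. ■

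**Theorem 5.8** *Fix $q\ge2$ and $0<\varepsilon<1$. In the symmetric model on $q$ states:*

1. *Problem 5.1 is NP-hard under deterministic many-one reductions.*
2. *Unless P = NP, no polynomial time algorithm finds a tree $T$ with $\ell(T)>\ell_{\min}$ on every input that satisfies $\ell_{\max}-\ell_{\min}\ge N^{1-\varepsilon}$.*

*Both statements also hold if only binary trees are allowed, both as outputs and in the definitions of $\ell_{\max}$ and $\ell_{\min}$.*

**Proof.** Take a binary caterpillar, rooted at leaf $0$, whose two deepest leaves are adjacent in $G$. For every inner edge $e$, the set $A_e$ contains both of them, so this tree has no cover edge. By Theorem 5.7, $\ell_{\min}=\ell_0$, whether or not trees are required to be binary.

If $G$ has no cover of size at most $c$, then no tree has a cover edge, and all trees have value $\ell_0$. If $G$ has such a cover, then its complement is $A_e$ for an edge of some binary tree, so $\ell_{\max}\ge\ell_0+N^{1-\varepsilon}$. This proves part 1.

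In the second case, every tree with $\ell(T)>\ell_{\min}$ has a cover edge. Given an algorithm as in part 2, run it for its polynomial time bound and inspect the edges of its output. A cover edge is found exactly when $G$ has a cover of size at most $c$. ■

The algorithm in part 2 is not required to supply edge lengths or to evaluate a likelihood. Also, $\ell_0$ is the logarithm of an explicitly computable rational number. An integer threshold just above it therefore recovers the NP-hardness of the ML decision problem of [3].

### 5.4 Linear Gaps

When unresolved trees are allowed, the gap $N^{1-\varepsilon}$ in part 2 cannot be replaced by $\varepsilon N$ unless P = NP. The proof combines two familiar devices: consensus strings of small samples, as in Li, Ma and Wang [12], and subtrees with boundedly many leaves, as in Alon *et al.* [1].

**Theorem 5.9** *Fix $q\ge2$ and $\varepsilon>0$. There is a polynomial time algorithm that finds a tree $T$ with $\ell(T)>\ell(T_\star)$ whenever $\ell_{\max}\ge\ell(T_\star)+\varepsilon N$.*

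**Proof.** Here let $n$ be the number of strings, so $N=nk$. Put $m=\lceil8\ln q/\varepsilon\rceil$, and let $\zeta$ be the reciprocal of an integer that is large in terms of $q$ and $\varepsilon$. Implied constants depend only on $q$. We freely prune unlabelled leaves and suppress nodes of degree two, which does not affect the likelihood.

Round a parameter down to the grid $\{0,\zeta,\dots,1-\zeta\}$. This multiplies each transition probability by at least $1-q\zeta$. So for a set $Y$ of boundedly many strings, exhaustive search finds a weighted tree whose log likelihood $\lambda(Y)$ is within $O(\zeta k|Y|)$ of the optimum. This settles the case $n\le1/\zeta$. Otherwise $k\ln q=O(\zeta N)$.

*Approximating the star.* Given a center string and grid parameters $\theta_i$, let $\lambda_i$ be the log probability of string $i$ conditional on the center. We always have $\sum_i\lambda_i\le\ell(T_\star)+k\ln q$. We claim that a choice with
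$$\sum_i\lambda_i\ge\ell(T_\star)-O(\zeta N)$$
can be found in polynomial time.

Fix the rounded optimal parameters of the star. The likelihood is an average over center strings, so the best center satisfies the bound. Up to an additive constant, $\lambda_i$ is $w_i$ times the number of agreements with the center, where $0\le w_i\le\ln(q/\zeta)$. If all $w_i$ vanish, any center will do. Otherwise, sample $r$ strings independently with probabilities proportional to the $w_i$, and take their most frequent state at each site. Each empirical frequency has standard deviation at most $r^{-1/2}$. The expected loss against the best center is thus at most $qr^{-1/2}N\ln(q/\zeta)$, which is at most $\zeta N$ for a large constant $r$. So it suffices to try all $r$-tuples of strings, with the best grid parameters for each resulting center.

*Improving on it.* Define the *surplus* of a set $Y$ of at most $2m$ strings to be $\lambda(Y)-\sum_{i\in Y}\lambda_i$. Root an optimal binary tree, and repeatedly cut off a lowest subtree with at least $m$ remaining strings. At most $n/m$ cuts partition the strings into sets of size at most $2m$. Their total surplus is at least
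$$\varepsilon N-(N/m)\ln q-O(\zeta N)\ge\varepsilon N/2 .$$

Greedily choose disjoint sets of at most $2m$ strings, each time taking one of largest positive surplus. Each chosen set meets at most $2m$ sets of the partition, so the chosen sets have total surplus at least $\varepsilon N/(4m)$. Attach their trees to a central node by edges with parameter zero. Attach each remaining string to that node with its parameter $\theta_i$. The resulting log likelihood is at least
$$\sum_i\lambda_i-k\ln q+\frac{\varepsilon N}{4m}\ \ge\ \ell(T_\star)+\frac{\varepsilon N}{4m}-O(\zeta N)\ >\ \ell(T_\star).\qquad ■$$

## 6 Concluding Remarks and Further Research

We have shown that, in every symmetric substitution model, it is NP-hard to improve on the worst tree. In particular, it is NP-hard to decide whether the log likelihood ratio of the best tree to the star is positive. Unless P = NP, this natural statistic for testing a polytomy therefore has no polynomial time approximation within any multiplicative factor.

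Our instances are extreme in two respects. The sequence length is a polynomial of very high degree, and the pendant edges of the reference star are close to saturation. It would be interesting to know whether the star can be beaten efficiently, whenever this is possible, if its optimal edge lengths are bounded by a constant. The proof also relies on the symmetry of the model, and we do not know whether Theorem 4.7 extends to general reversible models. Finally, our value of $d_0$ is very large, and the smallest value that suffices remains to be found.
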